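\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem*{rmk}{Remark}
\newcommand{\mon}{\operatorname{mon}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\IM}{\mathit{IM}}

\title{Evolving Rules without Trees: A Short Proof and a Correction for Cournot Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ding, Weidenholzer and Zhang (2025) characterize the long-run equilibria of a symmetric Cournot oligopoly in which firms switch between imitation and myopic best response by copying successful rules. Demand is concave, costs are convex, and outputs lie on a finite grid containing the Nash and Walrasian quantities. Under the same assumptions, we give a short, self-contained proof in which one balance equation replaces all tree constructions. The proof also shows that the statement needs a correction: best responders play every strict Nash equilibrium of the grid game in the long run. The original statement holds exactly when the symmetric equilibrium is the only strict one. This is always so with linear demand, and never so with strictly concave demand and linear costs.
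\end{abstract}

\section{Introduction}

What an industry produces in the long run depends on how its firms learn. In Cournot oligopoly, myopic best responses lead to Nash equilibrium, while imitation of the most profitable firm selects the larger Walrasian output \citep{vega}. \citet{dwz}, henceforth DWZ, let the learning rule itself evolve. Their firms face concave demand and convex costs, choose outputs from a finite grid, occasionally copy each other's rules, and make rare mistakes in both choices.

The main result of DWZ, their Proposition 2, says that both rules survive. If rule mistakes are of a smaller order than action mistakes, there are two long-run outcomes: best responders at the Nash quantity and imitators at the Walrasian quantity. If the two kinds of mistakes are of the same order, imitators are found at every grid point of an interval containing both quantities.

We derive this result from the fact that, in a stationary process, as much probability leaves a set of states as enters it. Applied to an absorbing set, this shows that a single action mistake leads from long-run equilibria to long-run equilibria. Applied to the states where everybody uses a given rule, it shows that both rules survive. Applied to the states within one action mistake of the Walrasian outcome, it excludes all other imitative outcomes when rule mistakes are the rarer kind. What we need to know about the market comes from two first-order conditions.

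One point in the statement has to be corrected. DWZ use the uniqueness of the Cournot Nash equilibrium. Uniqueness holds when output is continuous, but the grid game can have asymmetric strict equilibria, however fine the grid. These are long-run equilibria too. We prove the characterization with them included and add no assumption. Our statement coincides with that of DWZ in every case in which theirs is true.

\subsection*{Related literature}

The only earlier proof we know is that of DWZ. It rests on the tree characterization of \citet{fw}, Theorem 3 of \citet{ellison}, the convergence theorem of \citet{kukushkin}, and the payoff inequality of \citet{vega}. It also constructs six trees and determines, in three cases, all deviations that imitators would follow. We need neither the trees nor this case analysis, and we prove directly what is needed about best responses and imitation. Two observations are taken from DWZ and reproved: firms end up sharing a rule, and one rule mistake can convert an industry whose outputs are equal and stay fixed.

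Our tools have precedents. The balance equation is textbook material \citep[Chapter 1]{kelly}, and \citet{fi} and \citet{betz}, among others, study limits of invariant distributions without trees. That single mistakes preserve long-run stability goes back to \citet{ns} and \citet{samuelson}. The function with which we track best responses is twice the potential that \citet[equation (7)]{ghosh} uses for Tullock contests. Lemma \ref{lem:im} is a mild extension of the inequality of \citet{vega}; related payoff comparisons appear in \citet{alos} and in Lemma 4 of DWZ. Finally, it is known that discrete outputs can create additional Cournot equilibria \citep{todd}. Our contribution is the shorter route to the characterization, together with its correction.

Section \ref{sec:model} recalls the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the proof. Appendix \ref{app:grid} deals with asymmetric equilibria and is needed only for the correction.

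\section{The model}\label{sec:model}

The model is that of DWZ. Throughout, ``between'' includes the endpoints.

\subsection{The base game}

There are $n\ge2$ firms. A firm producing $q$ when total output is $Q$ earns $\pi(q,Q)=p(Q)q-c(q)$. Inverse demand $p$ is twice differentiable on $[0,Q_{\max}]$, with $p'<0$ and $p''\le0$ there, and $p(Q)=0$ for $Q\ge Q_{\max}$. The cost function is twice differentiable, with $c'>0$, $c''\ge0$ and $c'(0)<p(0)$.

The Nash quantity $q^N$ maximizes $\pi(q,q+(n-1)q^N)$ over $q\ge0$, and the Walrasian quantity $q^W$ maximizes $\pi(q,nq^W)$. As is standard, they exist, are unique, and satisfy $0<q^N<q^W$. With $Q^N=nq^N$, the first-order conditions are
\begin{equation}\label{eq:foc}
p(nq^W)=c'(q^W),\qquad p(Q^N)+q^Np'(Q^N)=c'(q^N).
\end{equation}
The first gives $p(nq^W)>0$, so that $Q^N<nq^W<Q_{\max}$.

Outputs are chosen from a grid $\Gamma=\{0,\lambda,\dots,\nu\lambda\}$ containing $q^N$ and $q^W$. From now on, best responses are taken in $\Gamma$. Let $E$ be the set of \emph{strict equilibria}, that is, of profiles $\bm x\in\Gamma^n$ in which each $x_i$ is the only best response of firm $i$. Write $\bm q^N=(q^N,\dots,q^N)$.

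\subsection{The dynamic process}

After each period, each firm may revise its rule with probability $\gamma\in(0,1)$, and then its output with probability $\theta\in(0,1)$. Otherwise it keeps them. All random draws are independent.

\subsubsection{Action revision}

There are two rules. Under $\BR$, a firm chooses a best response to its rivals' latest outputs. Under $\IM$, it copies an output that earned the highest profit in the latest period. In case of ties, every candidate has positive probability.

\subsubsection{Rule revision}

Each firm keeps a counter of the periods since its last rule revision, capped at a fixed $M$. Its \emph{fitness} is its average profit over that many most recent periods. Firms may choose rules in different ways, depending on the current state, subject to two principles.

\medskip
\noindent\textbf{\textit{No-Birth} (\textit{NB})}. Only a rule that some firm currently uses can be adopted.

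\smallskip
\noindent\textbf{\textit{Survival-of-the-Fittest} (\textit{SF})}. The rule of any firm with maximal fitness is adopted with positive probability.

\subsection{Mistakes and long-run equilibria}

A firm revising its output makes an \emph{action mistake} with probability $\varepsilon$. A firm revising its rule makes a \emph{rule mistake} with probability $\varepsilon^\eta$, where $\eta\ge1$. In either case it draws its choice from a fixed distribution with full support.

A state records the outputs, rules and counters of the last $M$ periods. For $\varepsilon>0$ this gives a finite Markov chain $P^\varepsilon$ with a single recurrent class $\mathcal S$, which we take as the state space. Its invariant distribution $\mu_\varepsilon$ converges as $\varepsilon\to0$ to an invariant distribution $\mu^*$ of the chain $P$ without mistakes \citep{young}. The states in the support $Z'$ of $\mu^*$ are the \emph{long-run equilibria} (LRE). An \emph{absorbing set} is a minimal nonempty set of states that $P$ cannot leave. Since $\mu^*$ is invariant for $P$, the set $Z'$ is a nonempty union of absorbing sets, which we also call LRE.

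A \emph{path} is a possible realization of finitely many periods of the process. Its \emph{cost} is the number of action mistakes plus $\eta$ times the number of rule mistakes. A path of cost $k$ has probability $(a+o(1))\varepsilon^k$ for some $a>0$, and there are finitely many paths of each length.

\section{Results}\label{sec:results}

Let $\mon(\bm x,\rho)$ be the set of states in which the output profile has been $\bm x$ and all firms have used rule $\rho$ for the last $M$ periods. We write $\mon(q,\rho)$ when $\bm x=(q,\dots,q)$, and set
\[
W=\mon(q^W,\IM),\qquad B=\bigcup_{\bm x\in E}\mon(\bm x,\BR).
\]

We begin with best responders.

\begin{lemma}\label{lem:br}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item We have $\bm q^N\in E$, and every profile in $E$ has total output $Q^N$. From any profile, some finite sequence of best responses, by one firm at a time, leads to $E$.
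\item Every profile in $E$ is joined to $\bm q^N$ by a chain in $E$ whose consecutive profiles differ in the outputs of two firms.
\end{enumerate}
\end{lemma}

The reason for (i) is that a best response always lies between $q^N$ and the output that would bring the total to $Q^N$. Part (ii) is trivial if $E=\{\bm q^N\}$. Part (i) and the two principles determine the absorbing sets.

\begin{proposition}\label{prop:abs}
The absorbing sets are $\mon(q,\IM)$ for $q\in\Gamma$ and $\mon(\bm x,\BR)$ for $\bm x\in E$.
\end{proposition}

About imitators we need to know only that a move towards $q^W$ is followed.

\begin{lemma}\label{lem:im}
Suppose that exactly two distinct quantities $q$ and $q'$ are produced, and that $q'$ lies between $q$ and $q^W$. Then $q'$ earns strictly more than $q$.
\end{lemma}

The last lemma takes the place of the tree constructions.

\begin{lemma}\label{lem:flow}
Let $T\subset\mathcal S$ be such that every path from $T$ to its complement costs at least $k$. If a path of cost $k$ leads from an LRE outside $T$ into $T$, then $T$ contains an LRE from which a path of cost $k$ leads out of $T$.
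\end{lemma}

Together these give the characterization.

\begin{proposition}\label{prop:main}
In the model of Section \ref{sec:model} the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\eta>1$, then $Z'=B\cup\mon(q^W,\IM)$.
\item If $\eta=1$, then there are $\underline q\le q^N<q^W\le\overline q$ such that
\[
Z'=B\cup\bigcup_{q\in\Gamma\cap[\underline q,\overline q]}\mon(q,\IM).
\]
\end{enumerate}
\end{proposition}

Proposition 2 of DWZ is this statement with $\mon(q^N,\BR)$ in place of $B$. It is therefore true if and only if $E=\{\bm q^N\}$, a condition that is easy to check.

\begin{rmk}
We have $E\ne\{\bm q^N\}$ if and only if
\begin{equation}\label{eq:test}
\pi(q^N+d,Q^N)>\pi(q^N,Q^N-d)\quad\text{for both }d=\lambda\text{ and }d=-\lambda.
\end{equation}
If $p$ is linear on $[0,Q_{\max}]$, then $E=\{\bm q^N\}$. If $p$ is strictly concave there and $c$ is linear, then $E\ne\{\bm q^N\}$ for every admissible grid.
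\end{rmk}

\begin{example}
Let $n=2$, $p(Q)=\max\{561-8Q-Q^2,0\}$, $c(q)=q$ and $\Gamma=\{0,1,\dots,21\}$. Then $q^N=7$ and $q^W=10$. Against an output of $6$, the outputs $7,8,9$ earn $2009$, $2016$, $1935$. Against an output of $8$, the outputs $5,6,7$ earn $1435$, $1512$, $1505$. Profit is single-peaked in own output, so $(8,6)$ is a strict equilibrium. Hence $\mon((8,6),\BR)$ is absorbing, and it is LRE for every $\eta\ge1$. This contradicts Lemma 2 and Propositions 1 and 2 of DWZ as stated.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The economic message of DWZ survives the correction. Both rules persist, and in every long-run equilibrium with best responders the total output and the price are those of the Cournot Nash equilibrium. Only market shares can differ. Our proof uses just one property of fitness, namely that firms with the same constant profit over the last $M$ periods are equally fit. It therefore covers discounted averages as well. We have not revisited two supplementary results of DWZ: their remark on the values of $\underline q$ and $\overline q$, and their extension to aggregative games.

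\appendix
\section{Appendix: Main Proofs}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:br}(i)}]
The marginal profit of a firm producing $y$ out of a total $Q$ is $p(Q)+yp'(Q)-c'(y)$. For $Q<Q_{\max}$ it is strictly decreasing in $y$ and in $Q$, and by \eqref{eq:foc} it vanishes at $(q^N,Q^N)$. For $Q>Q_{\max}$ it is negative. Let the rivals of firm $i$ produce $Q_{-i}$ in total, and let $J_i$ be the closed interval with endpoints $q^N$ and $Q^N-Q_{-i}$. The profit of firm $i$ is then strictly increasing up to $J_i$ and strictly decreasing beyond it. Both endpoints are multiples of $\lambda$ and $q^N\in\Gamma$, so every best response lies in $J_i$. In particular, $\bm q^N\in E$.

For a profile $\bm x$ with total $Q$, put
\[
F(\bm x)=\sum_{j=1}^n|x_j-q^N|+|Q-Q^N|.
\]
As a function of $x_i$, this is a constant plus the sum of the distances from $x_i$ to the endpoints of $J_i$. It is thus minimal exactly on $J_i$. So a best response never raises $F$, and it lowers $F$ if $x_i\notin J_i$. If $Q>Q^N$, some firm has $x_i>q^N$, and this $x_i$ lies above $J_i$. If $Q<Q^N$, some $x_i$ likewise lies below $J_i$. Hence some best response lowers $F$ whenever $Q\ne Q^N$, and no such profile is in $E$.

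Among the profiles reachable from a given one by single-firm best responses, choose $\bm x$ with the least $F$. Every profile reachable from $\bm x$, including $\bm x$, also attains this minimum and so has total $Q^N$. But a change in one firm's output changes the total. Thus no firm has a best response other than $x_i$, that is, $\bm x\in E$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:abs}}]
In each listed set, rules cannot change without mistakes by \textit{NB}, and outputs cannot change either. Its states differ only in the counters. These are driven by revision opportunities alone, so the states communicate.\footnote{If counters restart only when a firm actually changes its rule, read $\mon(\bm x,\rho)$ as its one state with all counters equal to $M$. Nothing else changes.}

From any state, \textit{SF} allows all firms to adopt the rule of one fittest firm. If this rule is $\IM$, they may next all copy the same output. If it is $\BR$, they may update one at a time and reach $E$, by Lemma \ref{lem:br}(i). After $M$ more periods the process is in a listed set, so there are no other absorbing sets.
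\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:im}}]
If $q<q'\le q^W$, then total output $Q$ is below $nq^W$. By \eqref{eq:foc} and the convexity of $c$,
\[
p(Q)>p(nq^W)=c'(q^W)\ge\frac{c(q')-c(q)}{q'-q}.
\]
If $q^W\le q'<q$, both inequalities are reversed. In either case, multiplying by $q'-q$ gives $\pi(q',Q)>\pi(q,Q)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:flow}}]
Let the given path start at the LRE $\omega_0\notin T$ and last $m$ periods, and put $K=(P^\varepsilon)^m$. Since $\mu_\varepsilon K=\mu_\varepsilon$,
\[
\sum_{\omega\notin T}\mu_\varepsilon(\omega)K(\omega,T)=\sum_{\omega\in T}\mu_\varepsilon(\omega)K(\omega,\mathcal S\setminus T).
\]
The term for $\omega_0$ on the left is at least $a\varepsilon^k$ for some $a>0$ and all small $\varepsilon$. Hence the term for some $\omega\in T$ on the right is not $o(\varepsilon^k)$. As $K(\omega,\mathcal S\setminus T)=O(\varepsilon^k)$, this requires both that $\mu^*(\omega)>0$ and that some path from $\omega$ out of $T$ costs exactly $k$.
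\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
\emph{Single mistakes.} Leaving an absorbing set costs at least $1$. By Lemma \ref{lem:flow},
\begin{equation}\label{eq:one}
\text{an absorbing set reached from an LRE at cost $1$ is LRE.}
\end{equation}
This has two consequences.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $\mon(q,\IM)$ is LRE, so is $\mon(q',\IM)$ for every $q'\in\Gamma$ between $q$ and $q^W$.} Indeed, let one firm produce $q'$ by mistake. By Lemma \ref{lem:im}, all others may copy it.
\item \emph{If $B$ contains an LRE, then $B\subseteq Z'$.} Indeed, let $\bm x,\bm x'\in E$ differ only for firms $i$ and $j$. If at $\bm x$ firm $i$ produces $x_i'$ by mistake, the best response of firm $j$ is $x_j'$. So \eqref{eq:one} applies in both directions along the chains of Lemma \ref{lem:br}(ii).
\end{enumerate}

\emph{Both rules survive.} Let $\rho\neq\rho'$. The following path of cost $\eta$, on which no output is revised, leads from $\mon(q,\rho)$ to $\mon(q,\rho')$. One firm adopts $\rho'$ by mistake. All firms still have fitness $\pi(q,nq)$, so by \textit{SF} the others may adopt $\rho'$ too. Then $M$ periods pass.

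Let $T_\rho$ be the set of states in which all firms currently use $\rho$. By \textit{NB}, leaving $T_\rho$ costs at least $\eta$, so Lemma \ref{lem:flow} applies to this path with $T=T_{\rho'}$ and $k=\eta$. If $W$ is LRE, then $T_{\BR}$ contains an LRE, and $B\subseteq Z'$ by Proposition \ref{prop:abs} and (b). If $B\subseteq Z'$, then $\mon(q^N,\BR)$ is LRE, so $T_{\IM}$ contains an LRE, and $W$ is LRE by Proposition \ref{prop:abs} and (a). Since some absorbing set is LRE, (a) and (b) show that one of these two premises holds. Hence $B\cup W\subseteq Z'$. It remains to decide which other sets $\mon(q,\IM)$ are LRE.

\medskip
\noindent\textbf{Case 1}\quad Let $\eta>1$, and let $T\supseteq W$ be the set of states reachable from $W$ at cost at most $1$. Leaving $T$ requires a mistake, and leaving it from $W$ costs more than $1$. A path from $W$ of cost at most $1$ has no rule mistake and at most one action mistake. Along it all firms imitate, and by Lemma \ref{lem:im} with $q'=q^W$, every firm that has not erred keeps producing $q^W$. So $W$ is the only absorbing set that meets $T$.

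Suppose that $\mon(q,\IM)$ is LRE for some $q\ne q^W$. It lies outside $T$ and reaches $W$ at cost $1$, as in (a). By Lemma \ref{lem:flow}, a path of cost $1$ leaves $T$ from an LRE in $T$. That LRE lies in $W$, a contradiction. This proves (i).

\medskip
\noindent\textbf{Case 2}\quad Let $\eta=1$. The path from $\mon(q^N,\BR)$ to $\mon(q^N,\IM)$ now costs $1$, so the latter set is LRE by \eqref{eq:one}. Let $\underline q$ and $\overline q$ be the least and the greatest $q$ for which $\mon(q,\IM)$ is LRE. Then $\underline q\le q^N<q^W\le\overline q$, and (a) covers every grid point between them. This proves (ii).
\end{proof}

\section{Appendix: Asymmetric Equilibria}\label{app:grid}

Call $y\in\Gamma\cap[0,Q^N]$ \emph{steady} if it is the only best response when the rivals produce $Q^N-y$ in total. By Lemma \ref{lem:br}(i), $q^N$ is steady, and $E$ consists of the profiles with total $Q^N$ whose entries are all steady.

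\begin{proof}[\textbf{Proof of Lemma \ref{lem:br}(ii)}]
At total output $Q^N$, a firm that moves from $y$ to $y+d$ gains
\[
y\,[p(Q^N+d)-p(Q^N)]+d\,p(Q^N+d)-[c(y+d)-c(y)].
\]
This is nonincreasing in $y$ if $d>0$ and nondecreasing in $y$ if $d<0$. Let $y_1<y<y_2$ be grid points with $y_1$ and $y_2$ steady. An increase available at $y$ is also available at $y_1$, where it gains at least as much and yet is strictly unprofitable. The same holds for a decrease and $y_2$. So $y$ is steady.

If $\bm x\in E$ and $\bm x\ne\bm q^N$, one firm produces more than $q^N$ and another less. Moving $\lambda$ units from the first to the second keeps both outputs steady and preserves the total. Repeating this leads to $\bm q^N$ within $E$.
\end{proof}

\begin{proof}[\textbf{Proof of the Remark}]
The steady outputs form an interval of the grid. Hence $E\ne\{\bm q^N\}$ if and only if $q^N+d$ is steady for both $d=\lambda$ and $d=-\lambda$. Against a total of $Q^N-q^N-d$, the interval $J_i$ contains only the grid points $q^N$ and $q^N+d$. Comparing their profits gives \eqref{eq:test}. By \eqref{eq:foc}, the left side of \eqref{eq:test} minus the right side equals
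\[
q^N\bigl[p(Q^N)-d\,p'(Q^N)-p(Q^N-d)\bigr]-\bigl[c(q^N+d)-c(q^N)-d\,c'(q^N)\bigr],
\]
where $0\le Q^N-d\le nq^W<Q_{\max}$. If $p$ is linear, the first bracket is zero and the second is nonnegative. If $p$ is strictly concave and $c$ is linear, the first is positive and the second is zero.
\end{proof}

\end{document}
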